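# REPEATED ADJUSTMENT OF A ROBUST 1-MEDIAN ON A TREE

Claude

*Autonomous unpublished manuscript*

**Abstract** In the adjustable robust 1-median problem, a facility on a tree may be moved once, at an exchange cost, after a scenario is revealed. This paper determines the least worst-case cost per period when the adjustment is repeated forever, for finitely many scenarios and positive symmetric exchange costs. If the vertex weights are nonnegative and the exchange costs do not depend on the scenario, this cost equals the one-period value with the exchange costs doubled. Commuting from a fixed depot is then optimal, and the depot can be found in linear time. Without these two assumptions, we reduce the problem to turn-based stochastic games, so that a recent algorithm for such games yields the exact value and an optimal policy in polynomial time. Conversely, if either assumption is dropped, a path can simulate any simple stochastic game, and the problem is P-complete.

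**Keywords:** Discrete optimization, robust optimization, location problem, stochastic game

## 1. Introduction

Robust optimization evaluates a decision by its worst outcome over a set of scenarios [12]. In its adjustable form, part of the decision may wait until the scenario is known [3]. Shigeno [16] proposed a model in which the whole solution may be revised at an exchange cost, and solved it for a 1-median on a tree $G=(V,T)$ with a finite scenario set $S$.

That model stops after one adjustment. In practice the adjusted location is where the facility stands when the next scenario arrives, and repeating the one-period rule can be wasteful. Take a single edge of unit length and unit exchange cost, and let a demand of weight $w$, with $1<w<2$, appear at either end. The one-period rule always moves to the demand, and so pays 1 per period in the worst case. Standing at the midpoint costs only $w/2$.

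Repeated relocation has been studied under other criteria. Berman and Odoni [4] minimize expected cost when the state of a network is Markovian. Other work compares an online policy with one that knows the future [6, 7, 9, 14]. Closest to our criterion, Zwick and Paterson [18] observed that the worst-case average cost of a task system with finitely many states and tasks is the value of a mean-payoff game. This does not cover a facility that may stop inside an edge. In the example above, restricting the facility to the vertices raises the cost from $w/2$ to 1. To our knowledge, the repeated form of Shigeno's problem has not been considered.

This paper solves the repeated problem for positive symmetric exchange costs. Edge lengths may depend on the scenario throughout.

- For weights of arbitrary sign and scenario-dependent exchange costs, the exact value and an optimal policy can be computed in polynomial time (Theorem 3.1). Our contribution is a reduction of the continuous problem to finite stochastic games, which are then solved by the algorithm of [2].
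- For nonnegative weights and scenario-independent exchange costs, no policy beats commuting from a fixed depot, and two scenarios suffice for a worst case (Theorem 3.2). Thus Shigeno's algorithm, run with doubled exchange costs, solves the infinite-horizon problem in $O(|S||V|)$ time. The theorem extends to several facilities when each scenario is served by one of them. On every graph with a cycle it fails for some instance.
- If either assumption is dropped, instances on a path encode arbitrary simple stochastic games, although the model contains no randomness (Theorem 3.3). For weights of arbitrary sign we prove this under absolute robustness.

## 2. Repeated Robust Optimization

Let $X$ be a compact space of solutions and $S$ a finite set of scenarios. A scenario $s$ has data $D^s$, a continuous cost $f(\cdot,D^s)$ with a minimizer $x_s^*$, and an exchange cost $c^s$, which is a metric inducing the topology of $X$. We treat the two measures of [16] together by writing

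$$g^s(y)=f(y,D^s)\quad\text{(absolute robustness)},\qquad g^s(y)=f(y,D^s)-f(x_s^*,D^s)\quad\text{(deviation robustness)}.$$

In each period an arbitrary scenario $s$ is revealed. A *policy*, knowing only the past and $s$, replaces the current solution $x$ by some $y$ and pays $g^s(y)+c^s(x,y)$. For a continuous function $u$ on $X$, put

$$\Phi_su(x)=\min_{y\in X}\{g^s(y)+c^s(x,y)+u(y)\},\qquad \Phi u=\max_{s\in S}\Phi_su .$$

By dynamic programming, the least worst-case cost of $k$ periods starting at $x$ is $Z_k(x)$, where $Z_0=0$ and $Z_k=\Phi Z_{k-1}$. The problem of [16] is $\min_x Z_1(x)$. Ours is to find the *long-run value*

$$\rho=\lim_{k\to\infty}Z_k(x)/k$$

and an *optimal* policy, meaning one that pays at most $k\rho+O(1)$ in the first $k$ periods of every scenario sequence. The first lemma is standard in average-cost control.

**Lemma 2.1** *The limit $\rho$ exists and is independent of $x$, and $\Phi u=u+\rho$ for some continuous $u$. If a continuous $h$ satisfies $\Phi h\le h+\lambda$ (resp. $\Phi h\ge h+\lambda$), then $\rho\le\lambda$ (resp. $\rho\ge\lambda$).*

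**Proof.** The operator $\Phi$ is monotone and commutes with adding constants, so it is nonexpansive in the maximum norm. Every $\Phi u$ is 1-Lipschitz for the metric $\max_s c^s$. The 1-Lipschitz functions vanishing at a fixed $x_0$ form a compact convex set, which $u\mapsto\Phi u-\Phi u(x_0)$ maps into itself. Schauder's theorem gives $u$ and a number $\rho$ with $\Phi u=u+\rho$. Nonexpansiveness gives $\|Z_k-k\rho-u\|\le\|u\|$. The last assertion follows by iterating the assumed inequality. □

We fix such a function $u$.

**Lemma 2.2** *Every $y$ attaining $\Phi_su(x)$ satisfies $g^s(y)\le\rho$.*

**Proof.** The triangle inequality gives

$$g^s(y)+c^s(x,y)+u(y)=\Phi_su(x)\le c^s(x,y)+\Phi_su(y)\le c^s(x,y)+u(y)+\rho.\qquad\square$$

## 3. Repeated Adjustable Robust 1-median Location on a Tree

### 3.1. Problem formulation

Let $G=(V,T)$ be a tree. A scenario $s$ consists of vertex weights $w^s:V\to\mathbb R$, edge lengths $d^s:T\to\mathbb R_{>0}$ and exchange costs $c^s:T\to\mathbb R_{>0}$. Each edge is identified with $[0,1]$, and its length and exchange cost are spread uniformly over it. The solution space $X$ is the set of all points of $G$, inner points of edges included. The distances $d^s(x,y)$ and $c^s(x,y)$ are measured along the path between $x$ and $y$, and

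$$f(y,D^s)=\sum_{v\in V}w^s(v)\,d^s(v,y).$$

Each $g^s$ is affine on every edge.

### 3.2. Algorithm

Assume that the data are rational. We first decide whether $\rho\le\lambda$ for a given $\lambda$.

Let $A_s=\{y\mid g^s(y)\le\lambda\}$. Form $V'$ by adding to $V$ every point of an edge at which some $g^s$, nonconstant on that edge, equals $\lambda$. Then $|V'|\le(|S|+1)|V|$. A *cell* is a point of $V'$ or an open segment between adjacent points of $V'$. For a cell $e$, we write $\bar e$ for its closure and $\partial e=\bar e\cap V'$. Each $A_s$ is a union of cells. Let

$$S_e=\{s\in S\mid e\cap A_s=\emptyset\}.$$

If some $S_e$ is empty, staying at a point of $e$ shows that $\rho\le\lambda$. If some $A_s$ is empty, Lemma 2.2 shows that $\rho>\lambda$. Suppose that neither trivial case occurs. For a vector $W=(W_{s,v})_{s\in S,\,v\in V'}$, define

$$u_e(x)=\max_{t\in S_e}\ \min_{v\in\partial e}\{c^t(x,v)+W_{t,v}\}\qquad(x\in\bar e),$$

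$$\Psi_{s,v}(W)=\min_{e\subseteq A_s}\ \min_{y\in\bar e}\{g^s(y)-\lambda+c^s(v,y)+u_e(y)\}.\tag{3.1}$$

**Lemma 3.1** *We have $\rho\le\lambda$ if and only if $\Psi(W)\le W$ for some real vector $W$. Such a $W$ yields a policy that pays at most $k\lambda+O(1)$ in $k$ periods.*

**Proof.** Suppose that $\rho\le\lambda$. With $u$ as in Section 2, put

$$W_{s,v}=\min_{y\in A_s}\{g^s(y)-\lambda+c^s(v,y)+u(y)\}.$$

Let $x\in e$ and $t\in S_e$. By Lemma 2.2, a point attaining $\Phi_tu(x)$ lies in $A_t$, and hence outside $e$. The path from $x$ to that point passes through some $v\in\partial e$. Therefore

$$u(x)\ge\Phi_tu(x)-\lambda\ge c^t(x,v)+W_{t,v}.$$

Thus $u_e\le u$ on $e$, and on $\bar e$ by continuity. As $A_s$ is a closed union of cells, (3.1) gives $\Psi(W)\le W$.

Conversely, let $\Psi(W)\le W$. The policy keeps a pair $(e,x)$, where $x\in\bar e$ is the current location. If the revealed scenario $s$ is not in $S_e$, the policy keeps its pair and pays $g^s(x)\le\lambda$. Otherwise it chooses $v\in\partial e$ with $c^s(x,v)+W_{s,v}\le u_e(x)$, and passes to a pair $(e',y)$ attaining $\Psi_{s,v}(W)$. It then pays

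$$g^s(y)+c^s(x,y)\le c^s(x,v)+\Psi_{s,v}(W)+\lambda-u_{e'}(y)\le\lambda+u_e(x)-u_{e'}(y).$$

These bounds telescope. □

The inner minimum in (3.1) ranges over a continuum, and its objective is not convex. We express it by a *circuit*, by which we mean an acyclic network with four kinds of gates: the minimum of two numbers, their maximum, a fixed convex combination of them, and the addition of a constant.

**Lemma 3.2** *Let each of $h_1,\dots,h_m$ be the minimum of two lines with fixed slopes. As a function of the intercepts of these lines,*

$$\min_{\alpha\le\theta\le\beta}\ \max_i h_i(\theta)$$

*is computed by a circuit with $O(m^3)$ gates. The constants of the circuit are linear in $\alpha$ and $\beta$, and everything else in it depends only on the slopes.*

**Proof.** Call a line *falling* if its slope is negative, and *rising* otherwise. For a falling line $L$ of slope $-a$ and a rising line $L'$ of slope $b$, the function $\langle L,L'\rangle=(bL+aL')/(a+b)$ is a constant, namely a convex combination of the two intercepts. Define the following, an empty minimum being $+\infty$:

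- $P_i$ is the least $L(\alpha)$ over the rising lines $L$ of $h_i$;
- $Q_i$ is the least $L(\beta)$ over the falling lines $L$ of $h_i$;
- $M_{ij}$ is the least $\langle L,L'\rangle$ over the falling lines $L$ of $h_i$ and the rising lines $L'$ of $h_j$.

We claim that

$$\min_{\alpha\le\theta\le\beta}\max_i h_i(\theta)=\max_{k\le m}\ \max_{i_1,\dots,i_k}\ \min\{P_{i_1},M_{i_1i_2},\dots,M_{i_{k-1}i_k},Q_{i_k}\}.\tag{3.2}$$

Suppose that all terms for some sequence $i_1,\dots,i_k$ exceed $\tau$, and fix $\theta\in[\alpha,\beta]$. Take the first $l$ such that all falling lines of $h_{i_l}$ exceed $\tau$ at $\theta$. It exists because $Q_{i_k}>\tau$. If $l=1$, the rising lines of $h_{i_l}$ also exceed $\tau$ at $\theta$, because $P_{i_1}>\tau$. If $l>1$, some falling line of $h_{i_{l-1}}$ is at most $\tau$ at $\theta$, and $M_{i_{l-1}i_l}>\tau$ gives the same conclusion. Hence $h_{i_l}(\theta)>\tau$.

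Conversely, suppose that $\max_ih_i>\tau$ on $[\alpha,\beta]$, and put $\theta_1=\alpha$. Given $\theta_l$, choose $i_l$ with $h_{i_l}(\theta_l)>\tau$. Stop if $Q_{i_l}>\tau$. Otherwise let $\theta_{l+1}\in(\theta_l,\beta]$ be the point where the minimum of the falling lines of $h_{i_l}$ equals $\tau$. Since $h_{i_l}\le\tau$ on $[\theta_{l+1},\beta]$, no index is repeated, and we stop within $m$ steps. Clearly $P_{i_1}>\tau$. Evaluating $\langle L,L'\rangle$ at $\theta_{l+1}$ gives $M_{i_li_{l+1}}>\tau$. This proves (3.2).

The right side of (3.2) is a bottleneck path value. It equals $\max_j\min\{K_j^m,Q_j\}$, where

$$K_j^1=P_j,\qquad K_j^{l+1}=\max\bigl\{K_j^l,\ \max_i\min\{K_i^l,M_{ij}\}\bigr\}.$$

The slopes determine which of these quantities are $+\infty$, so those can be eliminated in advance. □

A *turn-based stochastic game* has finitely many states, each carrying a reward. At each state the next state is chosen by a maximizer, by a minimizer or by chance. Let $\Gamma$ be its one-step dynamic programming operator. We use three known facts.

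1. The vector of mean-payoff values is $\chi=\lim_k\Gamma^k(0)/k$, and both players have optimal pure stationary strategies [13]. For rational data, $\chi$ is therefore rational and of polynomial size.
2. There is a vector $\xi$ with $\Gamma(\xi+t\chi)=\xi+(t+1)\chi$ for all $t\ge0$ [11].
3. For rational data, $\chi$ can be approximated within $2^{-a}$ in time polynomial in $a$ and the input size [2, Theorem 1.1]. That theorem also covers concurrent games, and its authors credit the turn-based case to a 2026 preprint of OpenAI.

By facts 1 and 3, $\chi$ can be computed exactly in polynomial time. By facts 1 and 2, the system $\Gamma(\xi)\le\xi$ is solvable if and only if $\chi\le0$. This link between inequalities and games is well known; see [1, 5].

**Lemma 3.3** *For rational $\lambda$, we can decide in polynomial time whether $\rho\le\lambda$, and if so find a policy that pays at most $k\lambda+O(1)$ in $k$ periods.*

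**Proof.** The trivial cases are immediate. Otherwise, the function $g^s(y)-\lambda+c^s(v,y)$ is affine on $\bar e$, because $v\in V'$. For a segment $e$, the inner minimum in (3.1) thus has the form of Lemma 3.2, and each intercept is an entry of $W$ plus a constant. For a point $e$, it is a maximum of entries of $W$ plus a constant. So $\Psi$ has a circuit of polynomial size.

Make each input and each gate a state of a game. From a gate, the play moves to one of its arguments. The minimizer chooses at a minimum gate, the maximizer at a maximum gate, and chance at a convex combination. A gate adding a constant has that constant as its reward, and all other rewards are zero. From the input $W_{s,v}$, the play moves to the gate computing $\Psi_{s,v}$.

If $\Psi(W)\le W$, then evaluating the circuit at $W$ gives a solution of $\Gamma(\xi)\le\xi$. Conversely, let $\Gamma(\xi)\le\xi$, and let $W$ be the restriction of $\xi$ to the inputs. By monotonicity, the value of each gate at $W$ is at most its entry in $\xi$, so $\Psi(W)\le W$. Hence $\rho\le\lambda$ if and only if $\chi\le0$.

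To find $W$, replace the minimum gates one at a time by one of their arguments, using the same test to keep the system solvable. What remains is a system of linear inequalities. The pairs used by the policy of Lemma 3.1 are then found by minimizing piecewise linear functions of one variable. □

**Lemma 3.4** *The value $\rho$ is a rational number of polynomial size.*

**Proof.** Call a number *critical* if it is some $g^s(v)$ with $v\in V$, or the height at which two of the functions $g^s$ cross on an edge. Critical numbers have polynomial size, and $\rho$ lies between the least and the greatest of them.

Suppose that $\rho$ lies in an open interval $I$ between consecutive critical numbers. As $\lambda$ ranges over $I$, the points of $V'$ move affinely and keep their order, and the sets $S_e$ do not change. No trivial case occurs, since it would give the same answer for all $\lambda\in I$. Use the fixed parametrization of each edge in Lemma 3.2. The slopes are then independent of $\lambda$. So the circuit is fixed, except that its constants are affine in $\lambda$, with coefficients of polynomial size.

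Take a solution $\xi$ for $\lambda=\rho$, and replace each minimum gate by an argument attaining the minimum at $\xi$. We obtain a linear system in $(\xi,\lambda)$ of polynomial size. It is feasible for $\lambda=\rho$, and infeasible for every smaller $\lambda\in I$. By convexity, $\rho$ is the minimum of $\lambda$ subject to this system. □

The algorithm performs bisection on $\lambda$ using Lemma 3.3. By Lemma 3.4, continued fractions recover $\rho$ after polynomially many steps. A last application of Lemma 3.3, with $\lambda=\rho$, gives the policy.

**Theorem 3.1** *For rational weights of arbitrary sign, and positive rational lengths and exchange costs, the long-run value and an optimal policy on a tree can be computed in polynomial time under either measure of robustness.* □

### 3.3. A min-max theorem for a special case

In this subsection all weights are nonnegative and $c^s=c$ for all $s$. The lengths $d^s$ may still vary.

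The argument works equally well for $p$ facilities, all movable, when each scenario is served as a whole by the best one. Formally, $X=G^p$, the service cost is $\min_i g^s(y_i)$, and the exchange cost is $\sum_i c(x_i,y_i)$. Let $\rho_p$ be the long-run value, so that $\rho_1=\rho$. Define

$$R^s(z)=\min_{y\in G}\{g^s(y)+2c(z,y)\},\qquad \delta_p=\min_{z_1,\dots,z_p\in G}\ \max_{s\in S}\ \min_i R^s(z_i).$$

Thus $R^s(z)$ is the cost of serving $s$ by a round trip from a *depot* $z$. Let $B_s(\lambda)=\{z\mid R^s(z)<\lambda\}$.

**Lemma 3.5** *Each $B_s(\lambda)$ is open and connected, or empty.*

**Proof.** The function $g^s$ is convex along every path parametrized by $d^s$, so $Y=\{y\mid g^s(y)<\lambda\}$ is connected or empty. The set $B_s(\lambda)$ is the union, over $y\in Y$, of the open $c$-balls with center $y$ and radius $(\lambda-g^s(y))/2$. □

The next lemma shows that a policy gains nothing by not returning to its depots. The adversary always calls a region containing no facility, as in the lower bound for the server problem [14]. A potential function accounts for the service costs.

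**Lemma 3.6** *Suppose that $p+1$ scenarios have nonempty, pairwise disjoint sets $B_s(\lambda)$. Then the long-run value is at least $\lambda$, even if only these scenarios may occur.*

**Proof.** Write $B_s$ for these sets and $B$ for their union. Since $G$ is connected, $B\ne G$. Let $h(x)$ be the $c$-distance from $x$ to $G\setminus B$. We claim that

$$g^s(y)+c(x,y)\ge\lambda+h(x)-h(y)\qquad(x\notin B_s,\ y\in G).\tag{3.3}$$

If $y\notin B_s$, then $g^s(y)\ge R^s(y)\ge\lambda$, and (3.3) holds because $h$ is 1-Lipschitz.

Let $y\in B_s$. A point $z'$ of $G\setminus B$ nearest to $y$ has $R^s(z')\ge\lambda$, so

$$g^s(y)\ge\lambda-2h(y).$$

Let $z$ be the first point outside $B_s$ on the path from $y$ to $x$. It lies in the closure of $B_s$. The other sets are open and disjoint from $B_s$, so $z\notin B$. Hence

$$c(x,y)=c(x,z)+c(z,y)\ge h(x)+h(y).$$

Adding the last two inequalities proves (3.3).

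For any locations $x_1,\dots,x_p$, some $B_s$ contains none of them. Reveal this $s$, and let $y_1,\dots,y_p$ be the new locations. Apply (3.3) to the facility that serves $s$, and $c(x_i,y_i)\ge h(x_i)-h(y_i)$ to the others. The function $H=\sum_ih(x_i)$ then satisfies $\Phi H\ge H+\lambda$, and Lemma 2.1 applies. □

**Theorem 3.2** *On a tree with nonnegative weights and scenario-independent exchange costs, $\rho_p=\delta_p$ for every $p\ge1$ under either measure of robustness. There is an optimal policy in which the serving facility and its location depend only on the current scenario. Some set of at most $p+1$ scenarios already has long-run value $\rho_p$.*

**Proof.** Let $z_1,\dots,z_p$ attain $\delta_p$. For each $s$, fix $i(s)$ and $y_s$ with $g^s(y_s)+2c(z_{i(s)},y_s)\le\delta_p$. When $s$ occurs, move facility $i=i(s)$ to $y_s$ and leave the others. The cost is at most

$$g^s(y_s)+c(x_i,z_i)+c(z_i,y_s)\le\delta_p+c(x_i,z_i)-c(y_s,z_i).$$

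These bounds telescope, so $k$ periods cost at most $k\delta_p+O(1)$.

For the lower bound, let $B_s=B_s(\delta_p)$. If some $B_s$ is empty, then $g^s\ge\delta_p$ everywhere, and repeating $s$ forces the value $\delta_p$.

Otherwise we use the usual greedy argument for subtrees. Subdivide $G$ at the finitely many boundary points of the sets $B_s$. The vertices and open edges form, under incidence, a finite tree in which each $B_s$ is a subtree by Lemma 3.5. Root this tree. Select a subtree whose top node is deepest, and note that every subtree meeting it contains that node. Record the node, discard all subtrees containing it, and repeat.

The selected subtrees are pairwise disjoint, and the recorded nodes meet every $B_s$. By the definition of $\delta_p$, no $p$ points meet every $B_s$. So at least $p+1$ subtrees are selected, and Lemma 3.6 completes the proof. □

The last step is the packing and covering duality behind the static $p$-center theorems of Shier [15] and Tansel et al. [17]. Lemma 3.6 turns it into a bound on all dynamic policies.

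For $p=1$, the number $\delta_1$ is the one-period value with exchange cost $2c$. Shigeno [16, Theorem 3.2] solves the one-period problem with nonnegative weights and positive exchange costs in $O(|S||V|)$ time under both measures. Given the depot, each $y_s$ is found in $O(|V|)$ time.

**Corollary 3.1** *Under the assumptions of Theorem 3.2,*

$$\rho=\min_{z\in G}\ \max_{s\in S}\ \min_{y\in G}\{g^s(y)+2c(z,y)\},$$

*and $\rho$ and an optimal policy can be found in $O(|S||V|)$ time.* □

The definitions of $\rho$ and $\delta_1$ make sense on any connected graph, with shortest path distances. Their equality characterizes trees.

**Proposition 3.1** *Every connected simple graph with a cycle carries an instance with nonnegative weights and scenario-independent exchange costs for which $\rho=1$ and $\delta_1=2$.*

**Proof.** Let three vertices $v_1,v_2,v_3$ divide a cycle into three arcs. Give each arc total cost 1 and every other edge cost 2, and let the lengths equal these costs. Scenario $i$ has weight 2 at $v_i$ and weight 0 elsewhere, so $R^i(z)=2c(z,v_i)$.

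A point of an arc is at distance at least 1 from the opposite vertex $v_i$. A point off the cycle has at most one way to enter the cycle at cost less than 1. Hence every point is at distance at least 1 from some $v_i$, which gives $\rho\ge1$ and $\delta_1\ge2$. Equality is attained by following the demand and by the depot $v_1$, respectively. □

### 3.4. Simulating stochastic games on a path

Finally, we show that the games of Section 3.2 are intrinsic to the problem once either assumption of Section 3.3 is dropped.

A *simple stochastic game* [8] has two sinks with payoffs 0 and 1, a non-sink start node $o$, and non-sink nodes of types max, min and average, each with two outgoing arcs. As usual we take the game to be stopping, meaning that a sink is reached with probability 1 under all strategies. Let $\mathrm{val}_i$ be the value of node $i$. The *value problem* asks whether $\mathrm{val}_o\le1/2$.

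Subdivide every arc by a new max node whose two successors coincide. Number the nodes $1,\dots,n$, listing first the new nodes on first arcs, then the old nodes, and then the new nodes on second arcs. Regard the two sinks as max nodes with sole successor $o$. Give the 1-sink the reward $r_i=1/4$, the 0-sink the reward $r_i=-1/4$, and every other node the reward $r_i=0$.

Now no node is its own successor, nodes $1$ and $n$ have type max, and each min or average node $i$ has successors $j<i<k$. Define

$$F_i(U)=r_i+\mathrm{op}_i(U_j,U_k)\qquad(U\in\mathbb R^n),$$

where $j,k$ are the successors of $i$, and $\mathrm{op}_i$ is the maximum, minimum or mean according to the type of $i$. Write $\mathrm{osc}\,U=\max_iU_i-\min_iU_i$.

**Lemma 3.7** *If $\mathrm{val}_o\le1/2$, then $F(U)\le U$ for some $U$ with $\mathrm{osc}\,U\le1$. Otherwise $F(U)\ge U+\eta$ for some such $U$ and some $\eta>0$.*

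**Proof.** Let $U^\eta$ be the value vector of the subdivided game when it ends at a sink $i$ with payoff $r_i$, and each move has payoff $-\eta$. Then $U^0=(\mathrm{val}-1/2)/2$. The expected number of moves is bounded, so $U^\eta\to U^0$ as $\eta\to0$. The difference $F_i(U^\eta)-U_i^\eta$ equals $U_o^\eta$ at the sinks and $\eta$ elsewhere. Take $\eta=0$ in the first case, and a sufficiently small $\eta>0$ in the second. □

We say that a location instance *simulates $F$ with offset $\kappa$* if there is a map $E$ from $\mathbb R^n$ to continuous functions on $G$ that is monotone, commutes with adding constants, and satisfies

$$\Phi E(U)=E(F(U))+\kappa\qquad\text{whenever }\mathrm{osc}\,U\le1 .$$

By Lemmas 2.1 and 3.7, such an instance has $\rho\le\kappa$ if and only if $\mathrm{val}_o\le1/2$.

**Lemma 3.8** *The map $F$ is simulated, under either measure, on a path with unit lengths and exchange costs in $[1,9]$, where each scenario has weight 10 at one end and weight 0 elsewhere.*

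**Proof.** Let $N=3n$ and $J_i=[3i-2,3i]$. We define functions $a_l$ and $b_l$ on $[0,N]$, for $l=1,\dots,n$, by linear interpolation between the integers. Put $a_l(0)=0$. On the three integers of $J_i$, put $a_l=-1$ unless $l$ is a successor of $i$. For the successors $j$ and $k$, use the following values.

| type of $i$ | $a_j$ | $a_k$ |
|---|---|---|
| max | $(0,0,0)$ | $(0,0,0)$ |
| min | $(0,0,-1)$ | $(-1,0,0)$ |
| average | $(1,0,-1)$ | $(-1,0,1)$ |

Put $b_i=r_i-3$ on $J_i$, and $b_i=0$ at all other integers.

Let $\mathrm{osc}\,U\le1$ and $m(y)=\max_l\{U_l+a_l(y)\}$. The function $m$ is 2-Lipschitz and at least $\max_lU_l-1$. On $J_i$, the terms of the nonsuccessors are at most $\min_lU_l$ and can be ignored, so the table gives $\min_{J_i}m=\mathrm{op}_i(U_j,U_k)$. On the unit intervals adjacent to $J_i$, the function $b_i$ rises away from $J_i$ with slope greater than 2. Elsewhere $b_i+m\ge\max_lU_l-1\ge F_i(U)-3$. Consequently

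$$\min_{0\le y\le N}\{b_i(y)+m(y)\}=F_i(U)-3.\tag{3.4}$$

The path is $[-N,N]$, with vertices at the integers. Scenario $i^+$ has weight 10 at $N$, so its cost is $g(y)=10(N-y)$ under both measures. Its exchange cost is $|\gamma_i(x)-\gamma_i(y)|$, where

$$\gamma_i(y)=5y+b_i(y)\quad(y\ge0),\qquad\gamma_i(y)=5y-a_i(-y)\quad(y\le0).$$

The slopes of $\gamma_i$ lie in $[1,9]$. Scenario $i^-$ is the mirror image of $i^+$. Define $E(U)(x)=5|x|+m(|x|)$, and write $h=E(U)$.

The function $g+h$ is decreasing, so under $i^+$ it never helps to move left. The function $\gamma_i+g+h$ is decreasing on $[-N,0]$, and equals $10N+b_i+m$ on $[0,N]$. By (3.4), for $x\le0$ we obtain

$$\Phi_{i^+}h(x)=10N-3+F_i(U)-\gamma_i(x)=10N-3+5|x|+F_i(U)+a_i(|x|).\tag{3.5}$$

For $x\ge0$, let $y^*\ge0$ attain $\Phi_{i^+}h(0)$. From $x$, move to $y^*$ if $y^*\ge x$, and stay otherwise. This shows the first inequality in

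$$\Phi_{i^+}h(x)\le\Phi_{i^+}h(0)\le\Phi_{i^+}h(-x)=\Phi_{i^-}h(x).$$

The second follows from (3.5), since $\gamma_i$ is increasing. By symmetry, $\Phi h(x)=\max_i\Phi_{i^+}h(-|x|)$ for all $x$. By (3.5), this equals $E(F(U))(x)+10N-3$. □

**Lemma 3.9** *The map $F$ is simulated, under absolute robustness, on a path with weights of arbitrary sign, where all $c^s$ and $d^s$ equal one fixed length function.*

**Proof.** The path is $[0,N]$ with $N=16(n-1)$ and its usual distance. Put $x_i=16(i-1)$. Let $J_i=[x_i-1,x_i+1]$ for an average node, and $J_i=\{x_i\}$ otherwise.

A min node $i$ with successors $j,k$ has one scenario $(i,\{j,k\})$. Any other node $i$ has the scenarios $(i,\{j\})$ and $(i,\{k\})$. For a scenario $s=(i,C)$, let

$$g^s(y)=\min\Bigl\{4-x_i+2y,\ \ 4-(N-x_i)+2(N-y),\ \ \min_{j\in C}\min_{z\in J_j}\bigl(r_i-|z-x_i|+2|y-z|\bigr)\Bigr\}.$$

Each $g^s$ has a bounded number of breakpoints, and we place vertices at all of them. Then $g^s$ has the form $\sum_vw^s(v)|y-v|$. Indeed, give each inner vertex half the change of slope there. The remainder is affine, and hence a linear combination of $y$ and $N-y$.

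Let $h$ be 1-Lipschitz, and put $U_j=\min_{J_j}h$. Since $y\mapsto|x-y|+h(y)$ is 2-Lipschitz,

$$\Phi_sh(x)=\min\Bigl\{4+U_1+(x-x_i),\ \ 4+U_n-(x-x_i),\ \ \min_{j\in C}\min_{z\in J_j}\bigl(r_i+|x-z|-|x_i-z|+h(z)\bigr)\Bigr\}.$$

For $|x-x_i|\le15$, this equals

$$\psi_s^U(x)=\min\Bigl\{4+U_1+(x-x_i),\ \ 4+U_n-(x-x_i),\ \ \min_{j\in C}\bigl(r_i+U_j-\mathrm{sgn}(j-i)(x-x_i)\bigr)\Bigr\}.$$

For every $U\in\mathbb R^n$, define $E(U)=\max_s\psi_s^U$ on the whole path. This function is 1-Lipschitz.

Suppose that $\mathrm{osc}\,U\le2$. If $|x-x_i|\ge15$, then $\Phi_sh(x)$ and $\psi_s^U(x)$ are both at most $\max_lU_l-11$. A scenario $t$ of a node nearest to $x$ has

$$\psi_t^U(x)\ge\min_lU_l-8-\tfrac14>\max_lU_l-11.$$

So scenarios of nodes at distance at least 15 affect neither maximum, and

$$\Phi h=E(U).\tag{3.6}$$

Now let $U$ be any vector with $\mathrm{osc}\,U\le1$, and let $x\in J_i$. By the same estimate, only the scenarios of node $i$ matter in $E(U)(x)$. In each of them the third term of $\psi_s^U(x)$ is the smallest, since it is at most $\min_lU_l+9/4$ and the other two are at least $\min_lU_l+3$. For a max or min node, this gives $E(U)(x_i)=F_i(U)$. For an average node, it gives

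$$\min_{J_i}E(U)=r_i+\min_{|\theta|\le1}\max\{U_j+\theta,\ U_k-\theta\}=F_i(U).$$

Since $\mathrm{osc}\,F(U)\le2$, we may apply (3.6) to $h=E(U)$, and obtain $\Phi E(U)=E(F(U))$. □

Both constructions use numbers of $O(\log n)$ bits and can be carried out in logarithmic space. Acyclic games without average nodes are monotone circuits, whose evaluation is P-complete [10]. Together with Theorem 3.1, this gives the following.

**Theorem 3.3** *The value problem for stopping simple stochastic games reduces in logarithmic space to deciding whether $\rho\le\lambda$ on a path with scenario-independent lengths, in each of the following cases:*

*(a) the weights are nonnegative and the exchange costs depend on the scenario, under either measure;*

*(b) the weights have arbitrary sign and the exchange costs equal the lengths, under absolute robustness.*

*In both cases the decision problem is P-complete.* □

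## 4. Conclusion

We have solved the infinitely repeated adjustable robust 1-median problem on a tree with positive symmetric exchange costs. With nonnegative weights and scenario-independent exchange costs, repetition has exactly the effect of doubling the exchange cost in the one-period model. In general, the problem can be solved in polynomial time through stochastic games, and it contains simple stochastic games already on a path. Two questions remain: the complexity of the repeated problem on networks with cycles, and the repeated $p$-median problem, in which the demand of one scenario is split among the facilities.
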